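# Robust signal decompositions on several laps around the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent follows a closed route in the plane and records, at each point, how many disks from an unknown finite collection contain it. On the circle, this function can have many robust decompositions into indicator functions of disks. We ask how many laps inside an annulus make the decomposition unique, for all collections at once. We assume that positions are measured exactly and that the disk boundaries cut across the annulus. For generic routes the answer is four, independently of the number of disks. A generic four-lap route determines every such collection, an open and dense set of three-lap routes does not, and no route with one or two laps does. The genericity and density statements hold in every $C^r$ topology, $1\le r\le\infty$. No finite number of exactly circular laps suffices, and concentric laps can leave $(n!)^{1-o(1)}$ robust decompositions with $n$ disks each.

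## 1 Introduction

Picture an agent patrolling a ring-shaped corridor. Each of an unknown number of landmarks can be heard throughout a closed disk of unknown center and radius, and the agent registers only how many landmarks it hears. Köse and Liberzon [7] studied this situation when the route is the unit circle. They singled out the *robust* decompositions of the recorded function into signals of individual landmarks, and found that these are far from unique. If one of them uses $c$ arcs and the minimum of the function is large enough, then there are $c!$ of them, all with the same number of degrees of freedom.

Is the sensor to blame for this ambiguity, or the route? Can the agent remove it by going around again on a slightly different track, and if so, how many laps does it need? We require the route to be fixed first. The landmarks may then be placed adversarially, with no bound on their number. We assume that the agent knows exactly where its count changes, and that the boundaries of the disks to be located run from one side of the corridor to the other.

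Under these assumptions, a generic route with four laps determines all the landmarks, and a generic route with three laps does not. What matters is whether each disk boundary is crossed more than six times. Genericity cannot be dropped, since any number of perfectly circular laps fails.

Baryshnikov and Ghrist [1] count targets from anonymous local counts, but do not locate them. Our problem is closer to discrete tomography: a disk is a point of a three-dimensional parameter space, and each passage of the route across the disk boundaries gives an unlabeled one-dimensional projection of the set of these points. For *linear* projections of $n$ points in $\mathbb R^d$, $d\ge2$, the number of projections needed grows at least like $\log n$. Generically $O(d\log n\log\log n)$ suffice, by Matoušek, Přívětivý and Škovroň [9] for $d=2$ and by Lester and Sørensen [8] in general. Our projections are nonlinear, and the dependence on $n$ disappears.

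The threshold $7=2\cdot3+1$ has two precedents. Sontag [10] showed that $2d+1$ generic analytic experiments identify a *single* point of a $d$-dimensional parameter space. Kolmogorov's superposition theorem [5] provides $2d+1$ continuous functions whose pushforwards determine every measure on a cube. That theorem fails for continuously differentiable inner functions [12], so it does not apply to the projections produced by a smooth route. Sternfeld [11] showed that it also fails for $2d$ fixed inner functions when $d\ge2$. His obstruction is approximate cancellation, whereas our lower bound needs two finite configurations with exactly the same data. To our knowledge, neither side of the threshold was previously known for the present problem.

Section 2 extends the notions of [7] to general routes. Section 3 treats circular laps (Propositions 3.1 and 3.2). In Section 4 we introduce *free* routes, show that generic and randomly perturbed routes are free (Lemma 4.1), and prove that on a free route the signals with more than six crossings are linearly independent (Proposition 4.3). In Section 5 we show that a robust decomposition into such signals is the unique maximizer of degrees of freedom, even against arbitrary competing disks (Proposition 5.1). Section 6 constructs ambiguous data; its main result is a closing lemma for six crossings, valid in every $C^r$ topology (Proposition 6.2). Section 7 deduces the number of laps (Theorem 7.1) and the corresponding critical length for routes of arbitrary shape (Corollary 7.2).

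## 2 Routes and decompositions

We identify $\mathbb R^2$ with $\mathbb C$ when convenient. A *route* is a $C^1$ immersion $\gamma:\mathbb R/2\pi\mathbb Z\to\mathbb R^2$; it may intersect itself. A property is *$C^r$-generic* if it holds on a countable intersection of open dense sets of $C^r$ routes. The *signal function* of a closed disk $D$ is
$$h_D:=\mathbf 1_D\circ\gamma .$$
As in [7], we identify functions that differ at finitely many points, and we consider only signal functions with finitely many discontinuities. The latter is no restriction when $\gamma$ is analytic.

A time $t$ is a *boundary time* of $D$ if $\gamma(t)\in\partial D$, and a *crossing time* if the one-sided limits of $h_D$ at $t$ differ. The disk is *transversal* if $\gamma$ is nowhere tangent to $\partial D$. In that case the two kinds of times coincide, and their number is finite and even.

**Definition 1.** A *decomposition* of a function $f$ is a finite multiset of disks whose signal functions add up to $f$. It is *robust* if its disks are transversal and no two of them share a boundary time. A route *determines* a set $\mathcal U$ of disks if no function has two different decompositions into disks from $\mathcal U$.

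On the unit circle this notion of robustness agrees with the characterization in [7, Proposition 3.2]. Now fix $\delta\in(0,1)$.

**Definition 2.** A *$k$-lap route* is a route in the annulus $1-\delta<|x|<1+\delta$ whose polar angle has positive derivative and total increase $2\pi k$. We denote by $\mathcal K$ the set of disks whose boundary meets both $\{|x|<1-\delta\}$ and $\{|x|>1+\delta\}$.

The set $\mathcal K$ is open. Every disk whose boundary meets the unit circle in exactly two points belongs to $\mathcal K$ once $\delta$ is small enough.

## 3 Decompositions on several circles

In this section the agent traverses distinct circles $S_1,\dots,S_k$, and Definition 1 is applied to all of them simultaneously. The first result adapts the hypercube construction of discrete tomography; see [9], and [2] for point sources.

**Proposition 3.1.** Every nonempty open set of disks contains two disjoint families of $2^{k-1}$ disks that are robust decompositions of the same function on $S_1\cup\dots\cup S_k$.

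**Proof.** Write $S_j=\{s_j=0\}$, where $s_j(x)=|x-m_j|^2-r_j^2$. In the open set choose a disk $\{q\le0\}$, with $q$ of the same form, that is transversal to all the $S_j$ and whose boundary avoids their pairwise intersections. For $J\subseteq\{1,\dots,k\}$ put
$$D_J:=\Big\{q+\sum_{j\in J}\varepsilon_js_j\le0\Big\}.$$
The sets $D_J$ and $D_{J\cup\{j\}}$ have the same intersection with $S_j$, so
$$\sum_J(-1)^{\#J}\,\mathbf 1_{D_J}=0\quad\text{on }S_1\cup\dots\cup S_k. \tag{1}$$
Choose $\varepsilon_1,\varepsilon_2,\ldots>0$ successively, each small enough that disks and boundary points already distinct stay distinct. Adding $\varepsilon_is_i$ changes each disk and moves each of its boundary points on $S_j$ for $j\ne i$. Hence the $D_J$ are distinct, and two of them share a boundary point on $S_j$ only if their index sets differ exactly in $j$. The even and the odd family are therefore both robust. ∎

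**Example 1.** Circular laps do not reveal the number of landmarks either. Apply (1) with $q=x_1$ and with $q=-x_1$, and add the results. The two sets $D_\emptyset$ are complementary half-planes, and all the other sets are disks. Thus $2^k$ disks produce the same function as $2^k-2$ other disks together with one disk covering all the circles. (The first of these decompositions need not be robust.)

For concentric laps the worst-case ambiguity remains almost factorial.

**Proposition 3.2.** Fix $k\ge2$ circles $|x|=r_j$ in the annulus. As $n\to\infty$, there are functions on their union with at least $(n!)^{1-o(1)}$ robust decompositions, each consisting of $n$ disks from $\mathcal K$.

**Proof.** Put $\lambda_j=r_j^2$ and fix $\varepsilon>0$. We first find $X\subset\mathbb R$ with
$$\#X=2kn,\qquad \#(X+\lambda_jX)\le Cn^{1+\varepsilon}\quad\text{for all }j,$$
where $C$ does not depend on $n$. We use a progression of the kind in [6]. Consider the monomials in $\lambda_1,\dots,\lambda_k$ with all exponents less than $L$. Let $d_L$ be the dimension of their rational span, and let $X(L,N)$ be the set of their combinations with integer coefficients in $[0,N)$. Since $1\le d_L\le L^k$, some $L$ satisfies $d_{L+1}\le(1+\varepsilon)d_L$. We have $\#X(L,N)\ge N^{d_L}$, while $X(L,N)+\lambda_jX(L,N)$ lies in $X(L+1,2N)$, which has $O(N^{d_{L+1}})$ elements. Take $N=\lceil(2kn)^{1/d_L}\rceil$ and any $X\subseteq X(L,N)$ of size $2kn$. After an affine change, $X$ consists of positive numbers as small as we like.

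For $(a,b)\in X^2$, the disk $\{a|x|^2-x_1+b\le0\}$ lies in $\mathcal K$. It meets the $j$th circle in the arc $\cos\theta\ge(\lambda_ja+b)/r_j$. A set of $n$ pairs therefore gives a robust decomposition if, for each $j$, its $n$ values $\lambda_ja+b$ are distinct. When we choose the pairs one at a time, each excludes at most $k\,\#X$ pairs, so at least $(\#X)^2/2\ge n^2$ choices always remain. This gives at least $n^{2n}/n!\ge n^n$ such sets.

The resulting function depends only on the $k$ sets of values, for which there are at most $(eCn^{\varepsilon})^{kn}$ possibilities. Some function thus has at least $n^{(1-k\varepsilon)n}e^{-O(n)}$ robust decompositions, and $\varepsilon$ was arbitrary. ∎

## 4 Free routes

The constructions above exploit algebraic coincidences. The following condition limits such coincidences. We write $\operatorname{td}$ for the transcendence degree over $\mathbb Q$ of the field generated by the coordinates of a list of points.

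**Definition 3.** A route $\gamma$ is *free* if $\operatorname{td}(\gamma(t_1),\dots,\gamma(t_P))\ge P$ for every $P$ and all distinct times $t_1,\dots,t_P$.

This is a version for parametrized curves of the Schanuel condition in Zilber's theory of a generic function [14]. Let $\psi_0,\psi_1,\dots$ be the functions $1,\cos t,\sin t,\cos2t,\dots$

**Lemma 4.1.** Let $\gamma_0$ be a route, let $\sigma>0$ be small, and let $a_0,a_1,\dots$ be independent and uniformly distributed in the unit disk. Then
$$\gamma=\gamma_0+\sigma\sum_{j\ge0}2^{-j}a_j\psi_j \tag{2}$$
is almost surely free. Moreover, freeness is $C^r$-generic for $1\le r\le\infty$.

**Proof.** A route fails to be free exactly when, for some distinct times, $(\gamma(t_1),\dots,\gamma(t_P))$ lies in an algebraic variety $V$ defined over $\mathbb Q$ with $\dim V<P$. There are countably many such $V$, and the real points of each form a finite union of manifolds of dimension less than $P$.

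Fix $V$. By trigonometric interpolation, for any distinct times there is a set $I$ of $P$ indices such that the matrix $(\psi_j(t_i))_{i\le P,\,j\in I}$ is invertible. Fix $I$ as well, and condition on the $a_j$ with $j\notin I$. Where the matrix is invertible, the equations $\gamma(t_i)=x_i$ express $(a_j)_{j\in I}\in\mathbb R^{2P}$ as a $C^1$ function of $(t_1,\dots,t_P)$ and $(x_1,\dots,x_P)\in V$. The domain of this function has dimension less than $2P$, so its image has measure zero. This proves the first claim.

In particular, free routes are $C^r$-dense. For fixed $V$ and $l$, the routes that meet $V$ at times pairwise at least $1/l$ apart form a closed set, by compactness. These countably many closed sets are nowhere dense, and their union is the set of non-free routes. ∎

**Example 2.** An explicit free route can be obtained from a theorem of Wilkie [13] (see also [4]). Let $H(x)=\sum_{j\ge1}x^j/b_j$, where the $b_j$ are nonzero integers such that, for each $l$, $|b_{j+1}|>|b_j|^{j^l}$ for all large $j$. The theorem says that for distinct nonzero $w_1,\dots,w_P\in\mathbb C$, the numbers $w_j,H(w_j)$ generate a field of transcendence degree at least $P$. Take $b_j=2^{2^{j^2}}$, a small rational $\varepsilon>0$, and
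$$\gamma(t)=\big(1+\varepsilon\operatorname{Re}H(2i+e^{it})\big)\,e^{4it}.$$
This is an analytic four-lap route. Given $P$ distinct times, apply the theorem to the $2P$ distinct numbers $w_j=2i+e^{it_j}$ and $\bar w_j$. These numbers and their $H$-values are algebraic over the coordinates of the $\gamma(t_j)$ together with the $P$ numbers $\operatorname{Im}H(w_j)$. Hence $\operatorname{td}(\gamma(t_1),\dots,\gamma(t_P))\ge2P-P$, and $\gamma$ is free.

### 4.1 Uniqueness of decompositions

The next lemma bounds the freedom of a configuration with many incidences; compare [3] for points and lines. Many circles may pass through one point, so it is not enough to count the parameters of the circles.

**Lemma 4.2.** Let $\gamma$ be free, $T$ a finite set of times, and $\mathcal C$ a finite nonempty set of circles whose union contains $\gamma(T)$.

(i) If each circle contains $\gamma(t)$ for at least seven $t\in T$, then some point of $\gamma(T)$ lies on exactly one circle.

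(ii) Suppose that $\gamma$ is injective on $T$, each circle contains exactly six points of $\gamma(T)$, and each of these points lies on at least two circles. Then each lies on exactly two.

**Proof.** (i) Suppose that every point of $Z=\gamma(T)$ lies on at least two circles. By freeness, no point has three preimages in $T$. Call a point *simple* or *double* according to its number of preimages. Four concyclic points have $\operatorname{td}\le7$, so they cannot all be double. Each circle thus has some number $a\le3$ of double points and at least $7-2a\ge1$ simple points.

List the double points first, and then the simple points in uniformly random order. Say that a simple point $z\in C$ is *early on $C$* if fewer than three points of $Z\cap C$ precede it. This has probability at most $(3-a)/(7-2a)\le3/7$.

If $z$ is not early on $C$, then $C$ is defined over the field generated by the preceding points. Lying on one such circle leaves $z$ at most one transcendental coordinate, and lying on two makes it algebraic. So for any two distinct circles $C,C'\in\mathcal C$ through $z$, the increase $\Delta(z)$ of $\operatorname{td}$ caused by adjoining $z$ satisfies
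$$\Delta(z)\le\mathbf 1[z\text{ is early on }C]+\mathbf 1[z\text{ is early on }C']. \tag{3}$$
Fix two such circles for each simple point, sum over the points, and take expectations:
$$\operatorname{td}(Z)\le2\,\#\{\text{double points}\}+\tfrac67\,\#\{\text{simple points}\}<\#T .$$
This contradicts freeness.

(ii) Now all points are simple, and each event in (3) has probability $1/2$. The expected sum of the right-hand sides is $\#T\le\operatorname{td}(Z)$. Hence (3) is an equality for every point and every order. Suppose that $z$ lies on a third circle $C''$. At most two of the six points of $C''$ lie on $C$, so there is an order that begins with three points of $C''\setminus C$, followed by $z$. Then $z$ is early on $C$ but not on $C''$. Applying (3) to $C',C''$ shows that (3) is strict for $C,C'$, a contradiction. ∎

**Proposition 4.3.** On a free route, the constant function $1$ and the signal functions of all disks with more than six crossing times are linearly independent over $\mathbb R$.

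**Proof.** Suppose that $c_0+\sum c_Dh_D=0$, where the sum is finite and nonempty and all $c_D\neq0$. Apply Lemma 4.2(i) to the boundaries of these disks and the set $T$ of all their crossing times. We obtain $t\in T$ such that $\gamma(t)$ lies on only one of the boundaries. The signal function of that disk jumps at $t$, and all the others are continuous there. This is a contradiction. ∎

No robustness is assumed in this proposition, and the signals may even have unknown real strengths. When $f$ has a robust decomposition into disks that either have more than six crossing times or contain the route, the same lemma recovers it.

**Procedure 1**

1. Let $T$ be the set of jump times of $f$. List as candidates all disks with at least seven crossing times in $T$. Each is determined by three points of $\gamma(T)$, so there are at most $\binom{\#T}{3}$.
2. Find $t\in T$ that is a crossing time of exactly one remaining candidate $D$. The multiplicity of $D$ is the jump of $f$ at $t$ divided by the jump of $h_D$. Subtract that multiple of $h_D$ from $f$, discard $D$, and repeat.
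3. When no candidates remain, $f$ is a constant, equal to the number of disks containing the route.

By robustness, every disk of the decomposition that has crossing times is a candidate. Step 2 is always possible, by Lemma 4.2(i) applied to the remaining candidates and their crossing times in $T$.

## 5 Degrees of freedom

Proposition 4.3 compares only decompositions whose disks are crossed often. The likelihood criterion of [7, Section 5] lets us admit arbitrary competitors. Put $\rho(D)=3$ if $\partial D$ misses the route, $\rho(D)=1$ if it meets the route in one or two points, and $\rho(D)=0$ otherwise. For $N\ge n$, define
$$\mathrm{DoF}_N(D_1,\dots,D_n):=3N-\sum_{i=1}^n\big(3-\rho(D_i)\big).$$
On the unit circle this is the definition in [7], where all robust decompositions of a function tie for the maximum.

**Proposition 5.1.** Let $\gamma$ be free, and let $f$ have a robust decomposition in which each disk has either no boundary times or more than six. This decomposition maximizes $\mathrm{DoF}_N$ among all decompositions of $f$. Every maximizer has the same disks with boundary times, and the same number of disks containing the route.

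**Proof.** Take a competing decomposition. Delete from both decompositions the disks without boundary times, and then cancel the disks that they have in common. The two remaining sums differ by a constant. Suppose that $n$ original disks remain, and let $c$ be the sum of $3-\rho$ over the remaining competing disks. It suffices to show that $c>3n$ unless nothing remains on either side. This is clear for $n=0$.

Let $n\ge1$. By robustness, the remaining original disks have at least $7n$ distinct crossing times, and their sum jumps at each of them. Each corresponding point therefore lies on a remaining original circle and on a different, competing circle. Adjoin to $\mathbb Q$:

- the $3n$ parameters of the original circles;
- the three parameters of each competing circle with $\rho=0$;
- for each competing circle with $\rho=1$, those of our points that lie on it. There are at most two, and each adds at most $1$ to the transcendence degree because it lies on an original circle.

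All our points are algebraic over the resulting field. Freeness gives $7n\le3n+c$, so $c\ge4n>3n$. ∎

## 6 Generating ambiguous decompositions

We now show that six crossings are generically too few. The constructions are local. Let $D_0$ be a transversal disk whose $m$ boundary times give distinct points $z_1,\dots,z_m$. After a similarity, $D_0$ is the unit disk. Let $E$ be the three-dimensional space of affine functions on $\mathbb R^2$, with a Euclidean norm. The disks near $D_0$ are
$$D_y:=\{x:\ |x|^2-1+y(x)\le0\},\qquad y\in E\text{ small}.$$
Near $z_c$ the route is an arc $s\mapsto\sqrt{1+s}\,e^{ig_c(s)}$, which meets $D_y$ in a set $\{s\le f_c(y)\}$. The function $f_c$ is as smooth as the route, and
$$f_c(0)=0,\qquad df_c(0)\,y=-y(z_c).$$
Any three of these linear forms are independent, because three points of a circle are never collinear.

**Definition 4.** A *ghost* is a nonzero finite formal sum $\sum n_i[y_i]$, with $n_i\in\mathbb Z$ and small $y_i\in E$, such that $\sum n_i[f_c(y_i)]=0$ for every $c$.

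For a ghost, $\sum n_ih_{D_{y_i}}$ vanishes on the $m$ arcs by definition, and it vanishes elsewhere because $\sum n_i=0$. The positive and negative parts of a ghost are thus two different decompositions of one function.

### 6.1 Four crossings

**Proposition 6.1.** If an open set $\mathcal U$ of disks contains a transversal disk with at most four boundary times, then the route does not determine $\mathcal U$.

**Proof.** Among such disks choose $D_0$ with the largest number of distinct boundary points. Boundary points that coincide for $D_0$ then coincide for all nearby disks, so we may keep one arc through each point. By adding auxiliary radial arcs we may assume that $m=4$. As $\varepsilon\to0$, the functions $\varphi_c(y)=f_c(\varepsilon y)/\varepsilon$ tend to $-y(z_c)$ in $C^1$ on bounded sets.

Let $Q=\{\pm1\}^4$, and let $\omega^c$ denote $\omega\in Q$ with its $c$th sign reversed. For $Y=(y_\omega)\in E^Q$ put
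$$\Psi_\varepsilon(Y)_c(\omega):=\varphi_c(y_\omega)-\varphi_c(y_{\omega^c}).$$
The target of $\Psi_\varepsilon$ is the space of quadruples of functions on $Q$ whose $c$th member is odd in $\omega_c$. Expand $y_\omega=\sum_S\omega_S\hat y_S$, where $\omega_S=\prod_{c\in S}\omega_c$. The limiting linear map is
$$\Psi_0(Y)_c=-2\sum_{S\ni c}\omega_S\,\hat y_S(z_c).$$
Its image has codimension one, the only deficit coming from $S=\{1,2,3,4\}$. The substitution $\iota:\omega\mapsto\omega^1$ acts orthogonally on the domain and the target, commutes with $\Psi_\varepsilon$, and equals $-1$ on $(\operatorname{im}\Psi_0)^\perp$.

Choose $v_c\in E$ with $v_c(z_c)=0$ and $\|v_c\|=3^c$. The sixteen vectors $y_\omega=\sum_c\omega_cv_c$ are distinct and form an element of $\ker\Psi_0$. Rotating $v_1$ to $-v_1$ in the plane $\{v:v(z_1)=0\}$ gives a path $Y_\theta$, $0\le\theta\le\pi$, of such elements, with $Y_\pi=\iota Y_0$.

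For small $\varepsilon$, the implicit function theorem gives a unique small $Z_\theta\perp\ker\Psi_0$ such that $\Psi_\varepsilon(Y_\theta+Z_\theta)$ lies on the line $(\operatorname{im}\Psi_0)^\perp$. It is continuous in $\theta$ and tends to $0$ uniformly as $\varepsilon\to0$. By uniqueness $Z_\pi=\iota Z_0$. So $\Psi_\varepsilon(Y_\theta+Z_\theta)$ takes opposite values at $0$ and $\pi$, and it vanishes for some $\theta$. The members $y_\omega$ of this solution are still distinct, and $\sum_\omega\omega_1\omega_2\omega_3\omega_4[\varepsilon y_\omega]$ is a ghost. ∎

### 6.2 Six crossings

Matching the boundary points of $N$ disks in pairs now imposes $3N$ equations on $3N$ parameters, so no parameter is left for an intermediate value argument. Instead we encode ghosts as fixed points of compositions of two maps. We find a composition that agrees with the identity to high order, yet uses certain places on the route a nonzero net number of times. A very small change of the route at those places then dominates the error.

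**Proposition 6.2.** Let $\gamma$ be a $C^r$ route, $1\le r\le\infty$, and let an open set $\mathcal U$ of disks contain a transversal disk with six boundary times. Then arbitrarily $C^r$-close to $\gamma$ there is a route $\tilde\gamma$ with the following property: every route sufficiently $C^1$-close to $\tilde\gamma$ has a ghost on six disjoint arcs, with all its disks in $\mathcal U$.

**Proof.** We may assume that $r$ is finite, that $\gamma$ is $C^\infty$, and that the six points are distinct. Label them in the cyclic order $z_1,z_4,z_2,z_5,z_3,z_6$.

*Step 1: ghosts from fixed points.* Both $(f_1,f_2,f_3)$ and $(f_4,f_5,f_6)$ are coordinate systems near $0\in E$. For $c\in\{1,2,4\}$, let $R_c$ be the local involution of $E^2$ that exchanges the $f_c$-coordinates of the two members of a pair and keeps their other two coordinates from the same system. Put
$$A=R_4R_1,\qquad B=R_4R_2 .$$
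For $Y=(y,y')$ write $[Y]=[y]+[y']$. Attach the sum $[Y]-[R_1Y]$ to a step $Y\to AY$, and the sum $[Y]-[R_2Y]$ to a step $Y\to BY$. Attach their negatives to the reversed steps.

The sum attached to a step $Y\to Y'$ is sent to $0$ by $f_1,f_2,f_3$, and to the image of $[Y]-[Y']$ by $f_4,f_5,f_6$. Hence, if a word $W$ in $A^{\pm1},B^{\pm1}$ fixes $Y$, the total $\Gamma(W,Y)$ over its steps is either zero or a ghost.

*Step 2: the linear parts.* A bar will denote the derivative at $0$. Let $e_1,e_2,e_3\in E$ be dual to evaluation at $z_1,z_2,z_3$, and let $e_4\in E$ take the values $1,0,0$ at $z_4,z_5,z_6$. If $Y=(w+v,w-v)$, then $\bar R_c$ fixes $w$ and acts on $v$ by
$$\bar R_cv=v-2v(z_c)\,e_c .$$
For $c\le3$ put $\kappa_c=e_c(z_4)\,e_4(z_c)$. By the cyclic order, both factors are positive for $c=1,2$ and both are negative for $c=3$. Also $\kappa_1+\kappa_2+\kappa_3=e_4(z_4)=1$. Thus $0<\kappa_c<1$.

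For $c=1,2$, the map $\bar R_4\bar R_c$ on $E$ has determinant $1$ and trace $4\kappa_c-1$, and it fixes the line $v(z_c)=v(z_4)=0$. It is therefore conjugate to a rotation, with rotation plane $\operatorname{span}(e_c,e_4)$ and angle $\alpha_c\in(0,\pi)$ given by $2\cos\alpha_c=4\kappa_c-2$.

We now make a $C^\infty$-small change of the arcs. First move $z_1,\dots,z_4$ to algebraic points of the unit circle. Next choose nearby values of $\kappa_1,\kappa_2$ such that $e^{i\alpha_1}$ has odd order $p$, and $4\kappa_2$ is rational but not an integer. Then $2\cos\alpha_2$ is not an algebraic integer, so $e^{i\alpha_2}$ has infinite order. These values prescribe $e_4$ at $z_1,z_2,z_4$, and we take its zeros on the circle as the new points $z_5,z_6$. They are algebraic and close to the old ones. Finally, make the derivatives of each $g_c$ at $0$ of orders $1,\dots,r+2$ rational.

For $c\le3$, the form $\ell_c(v)=v(z_c)$ does not vanish on $e_4$, which lies in both rotation planes. Since $p$ is odd, it follows that $\ell_c\bar A^i\ne\pm\ell_c$ for $0<i<p$. It also follows that the forms $\ell_c\bar B^{-j}$, $j\in\mathbb Z$, are distinct, so only finitely many of them are among the forms $\pm\ell_c\bar A^i$. For a sufficiently high power $U$ of $B$ we therefore have
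$$\ell_c\bar A^i\bar U^j\ne\pm\ell_c\qquad(c\le3,\ \ 0\le i<p,\ \ j\in\mathbb Z,\ \ (i,j)\ne(0,0)). \tag{4}$$

*Step 3: a word close to the identity.* In the basis $1,x_1,x_2$ of $E$, the $(r+2)$-jets at $0$ of the $f_c$, and hence of $A$ and $B$, have coefficients in a number field $\mathbb F$. The words
$$M_j=U^{-j}A^pU^j$$
have identity linear part. The $(r+2)$-jets over $\mathbb F$ with identity linear part form a nilpotent group. Filtering it by order of tangency to the identity gives a central series whose factors are $\mathbb Q$-vector spaces of finite total dimension $d$.

The subgroup generated by the jets of $M_0,\dots,M_d$ thus has Hirsch length at most $d$, and it cannot map onto $\mathbb Z^{d+1}$. So some word $W$ in the $M_j$ has the $(r+2)$-jet of the identity, while its exponent sums $n_j$ are not all zero. After conjugating by a power of $U$, we may assume that $n_0\ne0$, with $j$ ranging over a finite set $J\subset\mathbb Z$.

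*Step 4: the perturbation.* Write $\partial_\theta y(z)$ for the derivative of $y(ze^{i\theta})$ at $\theta=0$. Choose $v\in E$ such that, for all $c\le3$,
$$v(z_c)\ne0,\qquad v(z_c)\ne\pm(\bar A^i\bar U^jv)(z_c),\qquad \partial_\theta(v+\bar R_1v)(z_1)\ne0, \tag{5}$$
where $0\le i<p$, $j\in J$ and $(i,j)\ne(0,0)$. These conditions exclude only finitely many planes: the middle one by (4), and the last one because it holds for $v=e_2$. Put $Y_0=(v,-v)$.

For $c\le3$, take a smooth function $\beta_c$ with simple zeros at the two points $\pm v(z_c)$. Choose it supported so close to these points that its support misses the other values $\pm(\bar A^i\bar U^jv)(z_c)$ in (5). Put $\beta_c=0$ for $c\ge4$. Replace each $g_c(s)$ by
$$g_c(s)+\eta\,\beta_c(s/\varepsilon).$$
The new $c$th arc meets $\partial D_{\varepsilon y}$ at $s=\varepsilon\varphi_c$, where $\varphi_c=\varphi_c(y;\varepsilon,\eta)$ solves
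$$\varphi_c+y\Big(\sqrt{1+\varepsilon\varphi_c}\;e^{i(g_c(\varepsilon\varphi_c)+\eta\beta_c(\varphi_c))}\Big)=0 .$$
On any bounded set of $y$, this solution is smooth in $(y,\varepsilon,\eta)$ for small $(\varepsilon,\eta)$, including $\varepsilon=0$. From now on we define the $R_c$ and all words using the $\varphi_c$ in place of the $f_c$. They are smooth in the same sense, and at $\varepsilon=\eta=0$ they equal the linear maps of Step 2. Let a dot denote $\partial/\partial\eta$ at $\varepsilon=\eta=0$. Then
$$\dot\varphi_c(y)=-\beta_c(-y(z_c))\,\partial_\theta y(z_c),\qquad \dot R_4=0 .$$

The map $R_1$ is defined by six equations $\varphi_c(\tilde y)=\varphi_c(y)$, $c\le3$, each matching a member $\tilde y$ of $R_1Y$ with a member $y$ of $Y$. Differentiating them gives
$$\dot{\tilde y}(z_c)=\beta_c(-y(z_c))\;\partial_\theta(y-\tilde y)(z_c). \tag{6}$$
The last factor is nonzero at $Y_0$. Indeed, for $c=2,3$ we have $y-\tilde y=\pm2v(z_1)e_1$, whose restriction to the circle has a simple zero at $z_c$. For $c=1$ we have $y-\tilde y=\pm(v+\bar R_1v)$, and (5) applies.

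The six numbers $y(z_c)$ are linear coordinates of $Y$, and the six left-hand sides of (6) are linear coordinates of $\dot R_1(Y)$. Hence $\dot R_1$ has a nondegenerate zero at $Y_0$. By the choice of the supports, it vanishes identically near each of the other points $\bar A^i\bar U^jY_0$.

Since $\bar A^p$ is the identity, the contributions of $U^j$ and $U^{-j}$ to $\dot M_j$ cancel, and $\dot W=\sum_jn_j\dot M_j$. For $Y$ near $Y_0$ we obtain
$$\dot W(Y)=\sum_{j\in J}n_j\sum_{i=0}^{p-1}(\bar A^i\bar U^j)^{-1}\bar R_1\,\dot R_1(\bar A^i\bar U^jY)=n_0\,\bar R_1\dot R_1(Y).$$
So $\dot W$ also has a nondegenerate zero at $Y_0$. By Step 3, in $C^1$ near $Y_0$,
$$W(Y)=Y+\eta\,\dot W(Y)+O(\varepsilon^{r+2}+\varepsilon\eta+\eta^2).$$
Take $\eta=\varepsilon^{r+1}$. The change of the route is then $O(\varepsilon)$ in $C^r$, and $(W-\mathrm{id})/\eta\to\dot W$ in $C^1$. For small $\varepsilon$, the word $W$ therefore has a nondegenerate fixed point $Y_\varepsilon$, and $Y_\varepsilon\to Y_0$.

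*Step 5: the ghost is nonzero and persists.* As $\varepsilon\to0$, each term of $\Gamma(W,Y_\varepsilon)$ converges. In the limit the steps of $U^j$ and $U^{-j}$ cancel, leaving
$$\sum_{j\in J}n_j\sum_{i=0}^{p-1}\Big([\bar A^i\bar U^jY_0]-[\bar R_1\bar A^i\bar U^jY_0]\Big).$$
The map $\bar R_1$ preserves values at $z_2$, so by (5) only the term $(i,j)=(0,0)$ can contain $[v]$. The four vectors $\pm v,\pm\bar R_1v$ are distinct, because $v(z_1)$ and $v(z_2)$ are nonzero. Hence $[v]$ has coefficient $n_0$.

For small $\varepsilon$, the coefficients of $\Gamma(W,Y_\varepsilon)$ in a small ball around $v$ thus add up to $n_0\ne0$. After scaling by $\varepsilon$, it is a ghost whose disks lie in $\mathcal U$. Fix such an $\varepsilon$ and call the route $\tilde\gamma$. A $C^1$-small change of $\tilde\gamma$ changes the $f_c$, and hence $W$, only slightly in $C^1$. The nondegenerate fixed point persists, and so does the total coefficient in the ball. ∎

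**Corollary 6.3.** If a free route has a ghost on six disjoint arcs, then the disks of the ghost split into two disjoint robust decompositions of one function, with equally many disks.

**Proof.** Every boundary point of a disk of the ghost is shared with another of its disks. By Lemma 4.2(ii) it is shared with exactly one, and the two coefficients must be opposite. Replacing all coefficients by their signs therefore gives another ghost. Its positive and negative parts are robust, and they have the same size because the coefficients of a ghost sum to zero. ∎

These two decompositions have the same $\mathrm{DoF}_N$. So "more than six" cannot be weakened to "at least six" in either Proposition 4.3 or Proposition 5.1.

## 7 Counting laps

**Theorem 7.1.** *Let $0<\delta<1$ and $1\le r\le\infty$.*

(i) *For $k\ge4$, every free $k$-lap route determines $\mathcal K$. If disks containing the whole route are also present, it still determines the disks from $\mathcal K$, and also the number of the others. This applies to $C^r$-generic $k$-lap routes, and almost surely to the perturbation (2) of any $k$-lap route.*

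(ii) *The three-lap $C^r$ routes that do not determine $\mathcal K$ contain a $C^1$-open, $C^r$-dense set. On a $C^r$-generic three-lap route, some function has two different robust decompositions into disks from $\mathcal K$.*

(iii) *No route with one or two laps determines $\mathcal K$.*

**Proof.** Let $D\in\mathcal K$ have center $m$ and radius $R$. Then $m\ne0$, $\big||m|-R\big|<1-\delta$ and $|m|+R>1+\delta$. Within the annulus, the ray from the origin through $m$ therefore lies in the interior of $D$, and the opposite ray lies outside $D$. A $k$-lap route meets these rays alternately, $k$ times each, so $D$ has at least $2k$ crossing times. Part (i) follows from Proposition 4.3 and Lemma 4.1.

A line through the origin meets a $k$-lap route transversally at exactly $2k$ times. The same holds for the boundary of a sufficiently large disk tangent to this line at the origin, and such a disk lies in $\mathcal K$. Part (iii) now follows from Proposition 6.1. The first claim of (ii) follows from Proposition 6.2, and the second follows by combining that proposition with Lemma 4.1 and Corollary 6.3. ∎

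A generic route of another shape cannot succeed with less length, even if it leaves the annulus.

**Corollary 7.2.** Put $R=1-\delta$ and let $1\le r\le\infty$. There are analytic routes of length arbitrarily close to $8\pi R$ that determine $\mathcal K$. Among the $C^r$ routes shorter than $8\pi R$, an open dense set does not determine $\mathcal K$. No route shorter than $6\pi R$ determines $\mathcal K$.

**Proof.** For the first claim, apply (2) to $(R+\varepsilon)e^{4it}$. For the others, recall the Cauchy–Crofton formula: the number of times a route meets a line, integrated over all lines, is twice its length. The lines meeting $\{|x|<R\}$ have measure $2\pi R$, and almost every line is transversal to the route. So if the length is less than $2\pi kR$, one of these lines meets the route transversally at fewer than $2k$ times, hence at most $2k-2$ times. A large disk approximating one side of this line belongs to $\mathcal K$ and is transversal with the same number of boundary times. For $k=3$ apply Proposition 6.1. For $k=4$ apply Proposition 6.2 or Proposition 6.1, noting that the hypothesis of the latter is $C^1$-open. ∎

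Two questions remain open. Theorem 7.1(ii) leaves room for a nowhere dense set of three-lap routes that determine $\mathcal K$, and we do not know whether any exist. Also, our uniqueness results concern exact data. We have not estimated how accurately the agent must know its position in order to resolve $n$ landmarks.
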